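# Acceptance after coarsening

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence measure accepts an event when it rates it above its complement. The accepted events are rarely closed under conjunction, but they may become so when states are merged. This paper determines how many states guarantee that an arbitrary confidence measure has such a coarsening with m ≥ 3 cells. For closure alone, the exact threshold is m + ⌊m²/4⌋. For closure in every context, it is Pₘ + Pₘ₋₃, where the Pₘ are the Pell numbers. If disjoint non-empty events must be compared as by a possibility measure, the condition behind AGM revision, it is 3Pₘ₋₁ + Pₘ₋₃. The last two thresholds grow like (1+√2)ᵐ, whereas probabilities and belief functions need only 3·2ᵐ⁻² − 1 states for closure in every context. For a coarsening common to d measures, with m and d both large, the logarithm of the threshold is asymptotic to m log d for closure in every context, and is of order dm log d for the possibilistic condition.

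## 1 INTRODUCTION

Dubois and Prade (1995) call a confidence measure g an *acceptance function* when the events A such that g(A) > g(Ā) form a deductively closed set. They call it *context-tolerant* when this remains true after every conditioning. The characteristic condition, also found by Friedman and Halpern (1996), is very restrictive. Possibility measures satisfy it, but a probability must be "big-stepped" (Snow, 1999; Benferhat, Dubois and Prade, 1999), and only special belief functions qualify (Dubois, Fargier and Prade, 1998; see also their 2004 paper).

These results concern a fixed set of states. However, an agent may keep its degrees of confidence and draw fewer distinctions. A fair lottery with seven tickets exhibits Kyburg's (1961) paradox. Once the tickets are grouped in lots of one, two and four, the accepted beliefs are closed in every context. This suggests a question: *how many distinctions can always be kept, whatever the confidence measure, if that measure is to become an acceptance function?*

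The dependence of belief on a partition is familiar in the probabilistic setting (Lin and Kelly, 2012; Leitgeb, 2014), but this extremal question does not seem to have been studied. The closest combinatorial results are canonical Ramsey theorems for unions of disjoint sets (Taylor, 1976) and for Boolean algebras of sets (Johnston, Lu and Milans, 2015, with a doubly exponential bound). They concern equalities between the values of an arbitrary set function, and the sets they produce need not partition the space. Manurangsi and Suksompong (2019) study how small a single set can be when several agents weakly prefer it to its complement. Here, all the events of a subalgebra must be controlled together.

For one measure the question is answered exactly. One might expect the fair lottery to be the hardest measure to make context-tolerant. It is the hardest among belief functions, but measures with well-placed ties need exponentially more states.

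Section 2 gives the definitions, and Section 3 three general tools. Section 4 establishes the exact thresholds. Section 5 treats the usual classes of set functions. Section 6 considers several measures at once, which covers the two ways of conditioning distinguished by Dubois and Prade.

## 2 ACCEPTED BELIEFS ON A PARTITION

Let Ω be a finite set of n states. A *confidence measure* is an inclusion-monotonic function g: 2^Ω → [0,1] with g(∅) = 0 and g(Ω) = 1. Its *dual* is $g^*(A)=1-g(\Omega\setminus A)$.

A subset A of S is *rejected in S* if g(A) < g(S∖A), and S∖A is then *accepted in S*. The context S is omitted when it is Ω. Subsets of a rejected set are rejected. An s-set is a set with s elements, and logarithms are in base 2.

A *frame* is a family of pairwise disjoint non-empty subsets of Ω, called *cells*. Its *events* are the unions of cells, and its *support* is the union of all its cells. A *partition* is a frame with support Ω. Three requirements will be considered.

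1. A partition is **closed** if its accepted events are closed under intersection, or equivalently if its rejected events are closed under union. This says that g is an acceptance function on the partition.

2. A frame is **tolerant** if all pairwise disjoint events A, B, E satisfy
$$g(A\cup E)>g(B)\ \text{ and }\ g(B\cup E)>g(A)\quad\Rightarrow\quad g(E)>g(A\cup B).\tag{B}$$
Condition (B) says that if A and B are rejected in A∪B∪E, then so is A∪B. Hence a frame is tolerant exactly when, for each event C, the events rejected in C are closed under union. This is context-tolerance.

3. A frame is **ranked** if all disjoint non-empty events A, B satisfy
$$g(A)>g(B)\iff\Pi(A)>\Pi(B),$$
where Π(A) is the largest value of g on a cell contained in A.

On a ranked partition, the beliefs accepted in a context are those that hold in its best cells, provided that a non-empty context of confidence zero is still regarded as accepted in itself. With this convention, a partition is ranked exactly when conditioning is a revision in the sense of Alchourrón, Gärdenfors and Makinson (1985), by the representation of Grove (1988).

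Condition (B) holds automatically when A, B or E is empty, and Π satisfies it. So ranked frames are tolerant, and tolerant partitions are closed. Tolerance and rankedness pass to subframes, and frames with at most two cells are ranked. Both properties depend only on how non-empty sets are ordered. When studying them we may therefore use any monotonic real-valued function, since it can be rescaled and reset to 0 on ∅.

Let $N_{\rm cl}(m)$, $N_{\rm tol}(m)$ and $N_{\rm rk}(m)$ be the least n such that every confidence measure on n states has, respectively, a closed, tolerant or ranked partition with m cells. Any larger n then works too, since surplus states can first be merged.

## 3 GENERAL PROPERTIES OF FRAMES

The cells of largest value in a frame are its *top cells*. The first proposition is a form of the negligibility property of Dubois, Fargier and Prade (1998, Proposition 5).

**Proposition 1:** Consider a tolerant frame with support U and with j top cells, of value v. Let W be the union of the other cells.

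i) If W ≠ ∅, then g(W) < v.

ii) If j ≥ 2, at least two top cells X satisfy g(U∖X) = v. If moreover the frame is ranked, all top cells do.

Proof:

> i) Let X be a top cell. Each cell of W is rejected in W∪X, hence so is W.
>
> ii) The cells of W are rejected in U. Suppose that at most one top cell is not rejected in U. Then U∖X is rejected in U for some top cell X. This is impossible, because U∖X contains another top cell. So two top cells X are not rejected, and for them v ≥ g(U∖X) ≥ v. In a ranked frame, Π(U∖X) = Π(X) gives the equality for every top cell. ∎

Conversely, frames can be built by adding a layer of top cells.

**Proposition 2:** Let F be a frame with support W, possibly empty. Let X₁,…,Xⱼ be disjoint non-empty sets outside W, all of value v, with g(W) < v if W ≠ ∅. Let F′ be the enlarged frame and U its support.

i) If j = 1 and F is tolerant (or ranked), then so is F′.

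ii) If F is ranked and g(U∖Xᵢ) ≤ v for all i, then F′ is ranked.

iii) If F is ranked and, for some 2 ≤ c ≤ j, we have g(U∖Xᵢ) ≤ v for all i ≤ c and $g(X_1\cup\dots\cup X_c)>v$, then F′ is tolerant.

Proof:

> For ii), take two disjoint non-empty events. If neither contains a new cell, use that F is ranked. If exactly one does, it is strictly preferred by both g and Π. If both do, each omits a new cell, so both have value v under g and under Π. The ranked case of i) is a special case.
>
> For iii), let non-empty events A, B, E satisfy the premises of (B). If some Xᵢ with i ≤ c lies outside A∪B∪E, the conclusion holds because F′ without Xᵢ is ranked, by ii). Otherwise all these cells lie in E. Indeed, Xᵢ ⊆ A would give g(A) ≥ v ≥ g(B∪E), and likewise for B. Hence g(E) > v ≥ g(A∪B).
>
> In the tolerant case of i), either A, B, E are events of F, or the same argument gives X₁ ⊆ E. In the latter case g(E) ≥ v > g(W) ≥ g(A∪B). ∎

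Dubois and Prade (1995, Proposition 2) show that an acceptance function gives all undecided events the same value. A similar level appears, without any closure assumption, when all rejected sets are small. The argument is the usual one for the connectedness of Kneser graphs.

**Proposition 3:** Let s ≥ 1 and |S| ≥ 2s+1. If no s-subset of S is rejected in S, then all A ⊆ S with s ≤ |A| ≤ |S|−s have the same value k.

Proof:

> No set of size at least s is rejected in S. Two disjoint sets A, B of such sizes therefore satisfy g(A) ≥ g(S∖A) ≥ g(B), and by symmetry g(A) = g(B). Two s-sets that differ by the exchange of one state are both disjoint from a third s-set. So all s-sets have the same value. Every set in the stated range is disjoint from an s-set, and has that value too. ∎

When Proposition 3 applies, a subset of S is called *low* if it is empty or has value less than k. Subsets of low sets are low.

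## 4 THE EXACT THRESHOLDS

### 4.1 CLOSED PARTITIONS

**Proposition 4:** For m ≥ 3, $N_{\rm cl}(m)=m+\lfloor m^2/4\rfloor$.

Proof:

> Let n ≥ m + ⌊m²/4⌋, and let R be a rejected set of maximum size r.
>
> If r ≥ m−1, take m−1 states of R as singleton cells, and the remainder of Ω as the last cell. The rejected events are those omitting the last cell, so the partition is closed.
>
> If r ≤ m−2, take all states of R as singleton cells and divide Ω∖R into m−r cells of size at least r+1. This is possible because
> $$r+(m-r)(r+1)=m+r(m-r)\le n.$$
> The rejected events are exactly the subsets of R, so this partition is closed.
>
> Conversely, let r = ⌊m/2⌋ and n = m + r(m−r) − 1, so that n > 2r. Consider the belief function that gives equal masses to all (n−r)-sets. It rejects exactly the sets of size at most r. In a closed partition, the union of the rejected cells is rejected, so their number i is at most r. With m cells, this would give
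> $$n\ge i+(m-i)(r+1)\ge r+(m-r)(r+1)=n+1.\qquad ∎$$

### 4.2 TOLERANT AND RANKED FRAMES

It is convenient to begin with frames that need not cover Ω. The Pell numbers are defined by P₀ = 0, P₁ = 1 and Pₘ = 2Pₘ₋₁ + Pₘ₋₂. They begin 0, 1, 2, 5, 12, 29. Induction on ℓ gives
$$P_i+\ell P_{i+1}\le P_{i+\ell}\qquad(i\ge0,\ \ell\ge2).\tag{1}$$
The *Pell function* is the set function
$$\varphi(A)=\max\{i: P_i\le |A|\}.$$

**Proposition 5:** For every monotonic g, every set of Pₘ states contains a ranked frame with m cells. For the Pell function, the support of every tolerant frame with m cells has at least Pₘ states.

Proof:

> Both statements are proved by induction on m, and are immediate for m ≤ 2.
>
> *Existence.* Let |S| = Pₘ. Suppose that some Pₘ₋₁-set R is rejected in S. Take a ranked frame with m−1 cells in R, and add the cell S∖R by Proposition 2 i).
>
> Otherwise, by Proposition 3, all subsets of S with size between Pₘ₋₁ and Pₘ₋₁ + Pₘ₋₂ have the same value k. Let j be the least index in {2,…,m} for which there is a low set W of size Pₘ₋ⱼ. Such an index exists since ∅ is low. Every Pₘ₋ⱼ₊₁-subset of S has value k. This is already known for j = 2, and for j ≥ 3 it follows from the minimality of j and from monotonicity.
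>
> Take a ranked frame with m−j cells in W. By (1), we can add j disjoint Pₘ₋ⱼ₊₁-subsets of S∖W. Removing one new cell from the resulting support leaves at most
> $$P_{m-j}+(j-1)P_{m-j+1}\le P_{m-1}+P_{m-2}$$
> states. (This is an equality for j = 2, and follows from (1) for j ≥ 3.) What is left thus has value at most k, and Proposition 2 ii) applies.
>
> *Optimality.* Take a frame with m cells that is tolerant for φ, and use the notation of Proposition 1. By induction |W| ≥ Pₘ₋ⱼ. Hence v ≥ m−j+1, by Proposition 1 i), or trivially if W = ∅. Each top cell has at least Pᵥ states.
>
> If j = 1, then |U| ≥ Pₘ. If j = 2, then |U| ≥ 2Pₘ₋₁ + Pₘ₋₂ = Pₘ. If j ≥ 3, Proposition 1 ii) gives a top cell X with
> $$P_{m-j}+(j-1)P_v\le|U\setminus X|<P_{v+1}=2P_v+P_{v-1}.$$
> This forces j = 3 and Pₘ₋₃ < Pᵥ₋₁. Thus v ≥ m−1 and |U| ≥ 3Pₘ₋₁ ≥ Pₘ. ∎

### 4.3 TOLERANT AND RANKED PARTITIONS

Unused states cannot simply be added to a cell, since this may break a tie on which tolerance depends. Covering Ω therefore has a cost, and the cost differs for the two requirements. The following is the main result.

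**Proposition 6:** For m ≥ 3,
$$N_{\rm tol}(m)=P_m+P_{m-3},\qquad N_{\rm rk}(m)=3P_{m-1}+P_{m-3}.$$

Proof:

> Call these two numbers τ and ρ. Note that τ = 2Pₘ₋₁ + Pₘ₋₂ + Pₘ₋₃ = 5Pₘ₋₂ + 3Pₘ₋₃, and that ρ ≥ τ ≥ Pₘ.
>
> *Two inequalities.* For 3 ≤ j ≤ m, put
> $$F_j=(j+1)P_{m-j}+j(j-1)P_{m-j+1},\qquad G_j=(j+1)P_{m-j}+j(j-2)P_{m-j+1}.$$
> For j < m, write x = Pₘ₋ⱼ and y = Pₘ₋ⱼ₋₁, so that x ≥ y ≥ 0. The recurrence gives
> $$F_j-F_{j+1}=(j-1)^2x+(j^2-2j-2)y\ge0,$$
> $$G_j-G_{j+1}=j(j-3)(x+y)+2(x-y)\ge0.$$
> Hence Fⱼ ≤ F₃ = ρ, and Gⱼ ≤ G₃ = 3Pₘ₋₂ + 4Pₘ₋₃ ≤ τ.
>
> *Upper bounds: common part.* Let n ≥ τ, and let s be the least positive integer such that no s-set is rejected. If s > Pₘ₋₁, some rejected set contains a ranked frame with m−1 cells, by Proposition 5. Its support is rejected, so adding the complement of the support gives a ranked partition.
>
> Assume now that s ≤ Pₘ₋₁. Then n ≥ 2s+1, and Proposition 3 provides a level k on Ω. We shall use the following fact.
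>
> (∗) *If 2 ≤ j ≤ m, some Pₘ₋ⱼ-set is low, and n ≥ Pₘ₋ⱼ + js, then there is a ranked partition with m cells.*
>
> To see this, take a ranked frame with m−j cells in the low set, and divide the complement of its support into j cells of size at least s. These cells and their complements have value k, so Proposition 2 ii) applies.
>
> If some Pₘ₋₂-set is low, (∗) applies with j = 2. Suppose that none is. Fix a rejected set R of size s−1, and let j be the least index in {3,…,m} such that R contains a low set W of size Pₘ₋ⱼ. Write a = Pₘ₋ⱼ and b = Pₘ₋ⱼ₊₁. All subsets of R have value at most k. Its b-subsets are not low, so they have value exactly k. Fix a ranked frame with m−j cells in W.
>
> *Upper bound for ranked partitions.* Let n ≥ ρ. If |R| ≥ a + (j−1)b, add j−1 disjoint b-subsets of R∖W to the fixed frame. By Proposition 2 ii), this gives a ranked frame with m−1 cells. Its support is rejected, so the complement can be added as the last cell. Otherwise s ≤ a + (j−1)b. Then a + js ≤ Fⱼ ≤ n, and (∗) applies.
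>
> *Upper bound for tolerant partitions.* If |R| < a + (j−2)b, then a + js ≤ Gⱼ ≤ n, and (∗) applies. Otherwise add j−2 disjoint b-subsets of R∖W to the fixed frame, and call the resulting support R′. This set is rejected and has value k. Moreover
> $$|R'|\le a+(j-2)b\le P_{m-2}+P_{m-3},$$
> where (1) is used for j ≥ 4. So Ω∖R′ has at least 2Pₘ₋₁ ≥ 2s states. Divide it into cells X₁, X₂ of size at least s. These two cells and their complements have value k, whereas g(X₁∪X₂) > g(R′) = k. Proposition 2 iii), applied to the j new cells with c = 2, shows that the partition is tolerant.
>
> *Lower bounds.* Put s = Pₘ₋₁, and let n be τ−1 or ρ−1, so that n ≥ 2s. Define the monotonic function
> $$g(A)=\begin{cases}\varphi(A)&\text{if }|A|<s,\\ m-2&\text{if }s\le|A|\le n-s,\\ m-1&\text{if }|A|>n-s.\end{cases}$$
> It rejects exactly the sets of size less than s. A tolerant frame with ℓ ≤ m−1 cells still needs $P_\ell$ states, because g would agree with φ on all subsets of a smaller support.
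>
> Take a tolerant partition with m cells and use the notation of Proposition 1, so that |W| ≥ Pₘ₋ⱼ. If j = 1, then W is rejected and has at least s states, which is impossible.
>
> So j ≥ 2, and two top cells have the same value as their complements. Their sizes lie between s and n−s. Hence v = m−2, and every top cell has at least Pₘ₋₂ states. If j = 2, then g(W) ≥ m−2, contrary to Proposition 1 i). If j = 3, then n ≥ 2s + Pₘ₋₂ + Pₘ₋₃ = τ. If j ≥ 4, then n ≥ 2s + 2Pₘ₋₂ ≥ τ. This excludes n = τ−1.
>
> If the partition is ranked, every top cell has at least s states, by Proposition 1 ii). Then n ≥ 3s + Pₘ₋₃ = ρ for j = 3, and n ≥ 4s ≥ ρ for j ≥ 4. This excludes n = ρ−1. ∎

Thus, out of n states, about 2√n cells can always be kept if only the present beliefs must be closed. If closure must survive conditioning, the guaranteed number is log n / log(1+√2) + O(1). Requiring AGM revision lowers this guarantee by at most one cell, since $N_{\rm rk}(m)\le N_{\rm tol}(m+1)$.

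## 5 THE USUAL SET FUNCTIONS

### 5.1 PROBABILITY MEASURES AND BELIEF FUNCTIONS

Let uₘ = 3·2ᵐ⁻² − 1, so that u₂ = 2 and uₘ = 2uₘ₋₁ + 1. Belief functions, including probabilities, are supermodular: for ω ∉ A, the increment g(A∪{ω}) − g(A) does not decrease as A grows.

**Proposition 7:** Let m ≥ 2. Every supermodular confidence measure on uₘ states has a tolerant partition with m cells. The uniform probability on fewer states has none.

Proof:

> Use induction, the case m = 2 being trivial. Let m ≥ 3 and n = 2s+1 with s = uₘ₋₁.
>
> Suppose that an s-set R is rejected. The restriction of g to R is either zero or proportional to a supermodular confidence measure. In both cases R has a tolerant partition with m−1 cells. Add the cell Ω∖R by Proposition 2 i).
>
> Otherwise, all sets of size s or s+1 have the same value, by Proposition 3. By supermodularity, the increments at all sets of size at most s vanish. So these sets have value zero. Of two complementary sets, one therefore has value zero, and every set of positive value is accepted. Since uₘ ≥ m + ⌊m²/4⌋, Proposition 4 gives a closed partition with m cells. Under the premises of (B), its events A∪E and B∪E have positive value and are accepted. So is their intersection E, and g(E) > g(Ω∖E) ≥ g(A∪B).
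>
> For the uniform probability, Proposition 1 ii) shows that a tolerant frame with at least three cells has only one top cell. By Proposition 1 i), this cell is larger than all the others together, which is the known big-stepped condition. By induction, m cells need uₘ states. ∎

| Threshold for m cells | m = 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| Closed, any measure | 5 | 8 | 11 | 15 | 19 |
| Tolerant, probabilities or belief functions | 5 | 11 | 23 | 47 | 95 |
| Tolerant, any measure | 5 | 13 | 31 | 75 | 181 |
| Ranked, any measure | 6 | 16 | 38 | 92 | 222 |

### 5.2 PLAUSIBILITY FUNCTIONS AND UPPER PROBABILITIES

Plausibility functions are submodular: their increments do not increase. They are special upper probabilities, that is, upper envelopes of sets of probability measures. The next result, together with Propositions 6 and 7, shows that the tolerance threshold has exponential growth rate 2 for the smaller class and 1+√2 for the larger one.

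**Proposition 8:** Let m ≥ 3.

i) Every submodular confidence measure on m·uₘ states has a ranked partition with m cells.

ii) Some upper probability on Pₘ₋₁ states has no tolerant partition with m cells.

Proof:

> i) Call a set *free* if deleting any one of its states lowers its value. By submodularity, g is strictly monotonic on the subsets of a free set. By Proposition 3, a free set of size 2s+1, with s ≥ 1, thus has an s-subset that is rejected in it.
>
> Suppose that there is a free set with uₘ states. Descend in this way through the sizes uₘ₋₁,…,u₂, and split the last set into two singletons. By Proposition 2 i), these singletons and the successive differences form a ranked frame with m cells. Its last cell has a greater value than the union of the others. By the same proposition, all unused states can be added to that cell.
>
> Otherwise, every non-empty set has a non-empty subset of the same value with fewer than uₘ states, since a minimal such subset is free or is a singleton. Remove m−1 such subsets in turn, each from what remains of Ω, and take the remainder as the last cell. Each cell has the same value as its union with all later cells. Hence g = Π on non-empty events.
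>
> ii) Let Ω = S∪{z}, where z ∉ S and |S| = q = Pₘ₋₁ − 1. Put g(∅) = 0, and g(A) = 1 whenever z ∈ A. On non-empty subsets of S, let g be a strictly increasing function of φ with values in [1−1/q, 1].
>
> For non-empty A ⊆ S, let $p_A$ spread the mass g(A) uniformly on A and put the rest on z. Let C ⊆ S be non-empty. If A ⊆ C, then $p_A(C)=g(A)\le g(C)$, with equality for A = C. Otherwise $p_A(C)\le1-1/q\le g(C)$. So g is the upper envelope of the $p_A$ and the point mass at z. A tolerant partition with m cells would have m−1 cells inside S, contradicting Proposition 5. ∎

## 6 COARSENING SEVERAL MEASURES TOGETHER

A measure and its dual accept the same events in Ω, but not in smaller contexts. Securing closure under both ways of conditioning therefore means treating two measures at once. More generally, let $N_{\rm tol}(m,d)$ and $N_{\rm rk}(m,d)$ be the thresholds for one partition to be tolerant, or ranked, for each of d arbitrary confidence measures. Each measure may rank the cells in its own way.

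### 6.1 A RANDOM FRAME

The constructions of Section 4 adapt to g. The following one does not. Like the arguments of Johnston, Lu and Milans (2015), it averages over random chains of sets.

Let K and L be positive integers and $n=(2K)^L$. Order Ω uniformly at random, and let Vᵢ consist of its first (2K)ⁱ states, for 0 ≤ i ≤ L. For each i ≥ 1, cut Vᵢ into 2K consecutive intervals $J_1,\dots,J_{2K}$ of equal size, so that J₁ = Vᵢ₋₁. Independently draw t uniformly from {K,…,2K−1}, and put
$$S_i=J_1\cup\dots\cup J_{t+1},\qquad B_i=S_i\setminus V_{i-1}.$$
The sets Bᵢ form a frame. For a monotonic function g, call the index i

- *flat* if g(Bᵢ) = g(Sᵢ);
- *steep* if g(Vᵢ₋₁) < g(Bᵢ) and g(Sᵢ) < g(Vᵢ);
- *good* if it is flat or steep.

**Proposition 9:** For every monotonic g, each index is good with probability at least 1 − 3/K. The cells with good indices always form a ranked frame, and good indices i < j satisfy
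$$g(B_i)\le g(S_i)\le g(V_i)\le g(V_{j-1})\le g(B_j).\tag{2}$$

Proof:

> Fix i, and write $h(q)=g(J_1\cup\dots\cup J_q)$. For fixed t, exchanging J₁ and Jₜ₊₁ preserves the distribution of the ordering. So the probability that i is not good equals the probability that
> $$h(t)<h(t+1)\quad\text{and}\quad\big[\,h(t)\le g(J_{t+1})\ \text{ or }\ h(t+1)=h(2K)\,\big].$$
> This event implies one of the following:
>
> a) $g(J_{t+1})>g(J_q)$ for all q ≤ K;
>
> b) h(K) = h(t) < h(t+1);
>
> c) h(t) < h(t+1) = h(2K).
>
> Indeed, if a) fails and h(t) ≤ g(Jₜ₊₁), then h(t) ≤ h(K) ≤ h(t). By symmetry, a) has probability at most 1/(K+1). For a fixed ordering, each of b) and c) holds for at most one t, so each has probability at most 1/K.
>
> A good index j satisfies g(Vⱼ₋₁) ≤ g(Bⱼ), which gives (2). Now take disjoint non-empty events A, A′ of the frame of good cells. Let Bᵢ and Bⱼ be their cells of largest index, with i < j. Then Bᵢ ⊆ A ⊆ Sᵢ and Bⱼ ⊆ A′ ⊆ Sⱼ. By (2), Π(A) = g(Bᵢ) and Π(A′) = g(Bⱼ).
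>
> If g(Sᵢ) < g(Bⱼ), both g and Π strictly prefer A′. Otherwise (2) shows that neither index is steep. Both are then flat, so g(Bᵢ) = g(Sᵢ) = g(Bⱼ) = g(Sⱼ), and A and A′ are tied under both g and Π. ∎

### 6.2 COMMON PARTITIONS

To complete this frame into a partition, the dual measure is used to control the complements of the cells.

**Proposition 10:** Let m ≥ 3, d ≥ 1 and Λ = 48d log(32d). Then
$$N_{\rm tol}(m,d)\le\Lambda^m,\qquad N_{\rm rk}(m,d)\le\Lambda^{(d+1)m}.$$
Within these bounds, the partition can be chosen to work for the d dual measures as well.

Proof:

> *Completing a frame.* Suppose that i₁ < … < iₘ are good for both g and $g^*$. Put $X_q=B_{i_q}$ for q < m. Let W be the union of these m−1 cells, and let T = Ω∖W. We claim that {X₁,…,Xₘ₋₁,T} is tolerant for g, and that it is ranked unless X₁ is rejected and Xₘ₋₁ is not.
>
> Write $S=S_{i_{m-1}}$ and $V=V_{i_{m-1}}$. By (2) and monotonicity,
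> $$g(W)\le g(S)\le g(V)\le g(B_{i_m})\le g(\Omega\setminus V)\le g(\Omega\setminus S)\le g(T).$$
> If g(W) < g(T), the partition is ranked by Proposition 2 i).
>
> Otherwise all these terms have one value v. The index iₘ₋₁ is then steep for neither g nor $g^*$, so it is flat for both. Hence g(Xₘ₋₁) = g(Ω∖Xₘ₋₁) = v, and Xₘ₋₁ is not rejected. Also g(T) = g(Ω∖T) = v.
>
> By (2) for g and for $g^*$, the values $g(X_q)$ do not decrease with q, and the values $g(\Omega\setminus X_q)$ do not increase. So there are 0 ≤ p, z ≤ m−2 such that
> $$g(X_q)<v\iff q\le p,\qquad g(\Omega\setminus X_q)>v\iff q\le z.$$
> The first p cells form a ranked frame. If p > 0, its support has value less than v, by Proposition 1 i). All the other cells have value v.
>
> If z ≤ p, Proposition 2 ii) shows that the partition is ranked. If z > p, apply Proposition 1 i) to $g^*$ on {X₁,…,Xₘ₋₁}. It gives $g^*(X_1\cup\dots\cup X_z)<1-v$, that is,
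> $$g(X_{z+1}\cup\dots\cup X_{m-1}\cup T)>v.$$
> Proposition 2 iii) then shows that the partition is tolerant. In this case X₁ is rejected. This proves the claim. It also holds for $g^*$, whose dual is g and which rejects the same sets in Ω.
>
> *Counting good indices.* Put ℓ = 2⌈log d⌉ + 8 and K = 6dℓ. Each index is good for all d measures and their duals with probability at least 1 − 1/ℓ. Given M ≥ 1, take L = ⌊Mℓ/(ℓ−1)⌋. The expected number of such indices exceeds M−1, so some outcome has at least M of them. Since $2K=12d\ell\le2^{\ell-1}$, the number of states used is
> $$(2K)^L\le(4K)^M\le\Lambda^M.$$
> Taking M = m proves the first bound.
>
> For the second, take M = (d+1)m, and divide M good indices into d+1 consecutive groups of m. By (2) for a measure and its dual, the good cells rejected by that measure form an initial segment. So for each measure, at most one group contains both a rejected and a non-rejected cell. Some group has this defect for none of the d measures, and its partition is ranked for all of them and their duals. ∎

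The proof also shows that a measure need not be known in order to be coarsened. Take L = m and K ≥ 6m/ε. For each fixed g, the random partition formed by B₁,…,Bₘ₋₁ and the remainder of Ω is tolerant for both g and its dual with probability at least 1−ε.

The extra factor of order d in the exponent of the second bound cannot be avoided.

**Proposition 11:** Let m ≥ 3, d ≥ 4 and κ = d/(2 log d). Then
$$N_{\rm tol}(m,d)\ge\kappa^{m-2},\qquad N_{\rm rk}(m,2d)\ge\kappa^{d(m-3)}.$$

Proof:

> Note that κ ≥ 1. Put θ = 1 + 1/κ and D = ⌈2κ log κ⌉ + 1. Since $\theta^\kappa\ge2$, we have $\theta^{D-1}\ge\kappa^2$. Also D+1 ≤ d, because 2κ log κ = d − 2κ log(2 log d) ≤ d−4.
>
> For 0 ≤ a < D, let fₐ(x) count the integers q ≥ 0 with q ≡ a (mod D) and $\theta^q\le x$. Consider a partition with m cells that is tolerant for the D+1 functions |A| and fₐ(|A|). Let s₁ ≤ … ≤ sₘ be the sizes of its cells, and wᵢ = s₁ + … + sᵢ. As in Proposition 7, sᵢ₊₁ > wᵢ for 2 ≤ i < m.
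>
> Suppose that 2 ≤ i < m and wᵢ < κwᵢ₋₁. Then wᵢ/sᵢ > θ. The largest power $\theta^q\le w_i$ therefore satisfies $\theta^q>w_i/\theta>s_i$. For a ≡ q (mod D), we get
> $$f_a(s_i)<f_a(w_i)\le f_a(s_{i+1}).$$
> For this function, cell i+1 is thus the only top cell among the first i+1 cells. Proposition 1 i) gives fₐ(sᵢ₊₁) > fₐ(wᵢ), whence
> $$w_{i+1}>s_{i+1}\ge\theta^{q+D}>\kappa^2w_i.$$
> So each ratio wᵢ/wᵢ₋₁ below κ, except possibly the last, is followed by a ratio above κ². All the ratios exceed 1. Pairing each small ratio with its successor gives
> $$w_h\ge\kappa^{h-2}w_1\qquad(2\le h\le m).$$
> The case h = m proves the first bound.
>
> For the second, let Q = κᵐ⁻³. We may assume Q > 1. Add d more functions: for 0 ≤ e < d, let gₑ(A) be 1 if |Ω∖A| ≤ Qᵉ, and 0 otherwise. Suppose that the partition is ranked for these too. Let e ≥ 0 be the least integer with Qᵉ ≥ w₁. Then
> $$w_1\le Q^e<Qw_1\le w_{m-1}.$$
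> If e < d, then gₑ vanishes on every cell but equals 1 on the complement of the smallest cell. This contradicts rankedness. Hence e ≥ d and $n>Q^d$. ∎

**Corollary:** As m and d both tend to infinity,
$$\log N_{\rm tol}(m,d)=(1+o(1))\,m\log d,\qquad \log N_{\rm rk}(m,d)=\Theta(dm\log d).$$

## 7 CONCLUDING REMARKS

On a fixed set of states, context-tolerant acceptance functions are exceptional. Yet every confidence measure becomes one on a partition with logarithmically many cells, with no change to the confidence of any remaining event. The worst case is attained by a measure that only counts states, on a scale whose steps are the Pell numbers, with one further step near certainty.

For a single measure, the AGM postulates cost at most one cell more than closure in every context, in the worst case. For many measures the two requirements are far apart. When d and log n/(d log d) are both large, d agents can be guaranteed about log n/log d common cells on which all their conditional beliefs are closed. If all must revise in the AGM way, the guarantee is only of order log n/(d log d).

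The exact thresholds for a fixed d ≥ 2 are not determined here, nor is the exact threshold for a measure together with its dual.
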